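\documentclass[12pt,reqno]{amsart}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\X}{{\mathcal X}}
\newcommand{\G}{{\mathcal G}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\dbar}{\bar\partial}

\begin{document}

\title{The Gaussian Radon Transform and Learning from Selected Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kernel predictors are conditional expectations for a Gaussian measure on a Banach space much larger than the reproducing kernel Hilbert space $H$. We ask which functions are learned however the training inputs are chosen. For the Gaussian kernel in two or more variables we show that they are exactly the elements of $H$. This solves, for that kernel, a problem of Vazquez and Bect. For every other entire function of finite order, and so for almost every sample of the prior, correct observations can be selected so that the posterior concentrates at any prescribed continuous function meeting the true one. For every strictly positive definite kernel with $C^1$ sample paths in two or more variables, $n$ selected observations can move a prediction by a multiple of $\sqrt n$.
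\end{abstract}

\maketitle

\section{Introduction}

Let $f$ be an unknown real function on a set $\X\subset\R^d$, whose values have been recorded on a finite set $D$ of inputs. Kernel methods estimate the remaining values by means of a positive definite kernel $K$ and its reproducing kernel Hilbert space $H$. The {\em spline}, or {\em kriging}, predictor $P_Df$ is the element of least norm in $H$ that agrees with $f$ on $D$. For $\lambda>0$, the {\em ridge regression} predictor $P^\lambda_Df$ is the minimizer over $h\in H$ of
\[
\sum_{q\in D}\bigl(f(q)-h(q)\bigr)^2+\lambda\|h\|^2 .
\]

Both predictors are Gaussian conditional expectations \cite{KW}. Holmes and Sengupta \cite{HS} placed this fact in an abstract Wiener space $(H,B,\mu)$ and expressed the predictors through the Gaussian Radon transform. They proposed the same transform for predicting nonlinear quantities, such as the maximum of $f$, and they sought to realize $B$ as a space of functions. In this picture the unknown $f$ belongs to $B$. Since $\mu(H)=0$, it almost never belongs to $H$. Does the method learn it?

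If a dense sequence of inputs is fixed beforehand, then martingale convergence gives a positive answer for almost every $f$. But the exceptional set depends on the sequence, and inputs are often chosen with some knowledge of $f$ \cite{DMS}. Let $\sigma_D^2(p)$ be the posterior variance at $p$. Vazquez and Bect \cite[Problem 2]{VB} asked for a description of the class $\G$ of all functions $f$ such that, for every sequence $p_1,p_2,\ldots$ and every point $p$,
\begin{equation}\label{E:G}
\sigma^2_{D_n}(p)\to0\quad\Longrightarrow\quad P_{D_n}f(p)\to f(p),\qquad D_n=\{p_1,\ldots,p_n\}.
\end{equation}
These are the functions for which the method is right whenever it becomes certain. One always has $H\subset\G$. We prove the following for every $d\geq2$.

\begin{itemize}
\item For the Gaussian kernel on $\R^d$, $\G=H$ (Theorem \ref{T:G}). No regularity is assumed of the functions in $\G$.

\item For the same kernel, let $f\notin H$ be entire of finite order. Almost every sample of the prior is such a function, and so is the constant $1$. Let $g$ be any continuous function that meets $f$. Correct observations of $f$, all taken in one small ball, can be chosen so that the posterior concentrates at $g$ (Theorem \ref{T:any}). Ridge regression is misled in the same way. Merely reordering a dense set of inputs can make the interpolants dense in $L^2$ (Corollary \ref{C:order}).

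\item For every strictly positive definite kernel with $C^1$ sample paths, and almost every sample $f$, the prediction at a given point can be made equal to any number in $[-c\sqrt n,c\sqrt n]$ with $n$ correct observations, once $n$ is large. The class $\G$ is $\mu$-null, and it is meagre in every Banach space of continuous functions that contains $H$ compactly (Theorem \ref{T:diff}).
\end{itemize}

So for these kernels no choice of $B$ makes the method consistent for all designs on a set of positive measure.

\subsection{Earlier Work}

Theorem 1 of \cite{VB} states that a Gaussian sample belongs to $\G$ almost surely. The martingale argument given there is valid for each fixed sequence. With the quantifiers of \eqref{E:G}, our results show that the probability is instead zero for the kernels above.

The restriction $d\geq2$ is essential. Yarotsky \cite{Ya} proved that in one variable the Gaussian interpolants of an entire function converge for every bounded sequence of distinct inputs. All the sequences that we construct are bounded.

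For kernels of finite smoothness, Narcowich, Ward and Wendland \cite{NWW} obtained error bounds outside $H$ that involve the mesh ratio of the inputs; see also \cite{EVH}. Theorem \ref{T:diff} shows that, for differentiable paths, no such uniform bound can depend on the fill distance alone. Karvonen and S{\o}rensen \cite{KS} have characterized the separable reproducing kernel Banach spaces that carry a given Gaussian prior. Karvonen and Oates \cite{KO} discuss other defects of the Gaussian kernel.

Our main step is to show that an arbitrarily small piece of the real hypersurface $\{f=g\}$ is typically a set of uniqueness for $H$. The closest result that we know is that of Lyons and Zhai \cite{LZ}, who proved the corresponding statement for the entire complex zero set of a Gaussian analytic function of one variable. To pass from a small real piece to the whole complex zero set we prove a connectedness theorem. Its proof combines quantitative transversality, in the manner of Yomdin \cite{Yo} and Donaldson \cite{Do}, with Ehrenpreis's proof \cite{Eh} of the Hartogs extension theorem.

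Section \ref{S:back} collects the background. Sections \ref{S:gauss} and \ref{S:G} treat the Gaussian kernel, and Section \ref{S:diff} treats general differentiable kernels. Two lemmas on entire functions are proved in the appendices.

\section{Background}\label{S:back}

\subsection{Splines and the Gaussian Radon transform}

The input space $\X$ is $\R^d$ or a closed ball, and $K$ is continuous and strictly positive definite. We write $K_p=K(p,\cdot)$. For any function $f$, the spline $P_Df$ is the unique linear combination of the $K_q$, $q\in D$, that agrees with $f$ on $D$. Put $Q_Df=f-P_Df$. On $H$ the operators $P_D$ and $Q_D$ are orthogonal projections, and $\sigma_D(p)=\|Q_DK_p\|$. Thus $|Q_Df(p)|\le\sigma_D(p)\|f\|$ for $f\in H$, which gives $H\subset\G$.

Let $\X$ be a ball, and let $W$ be a centered Gaussian field with covariance $K$ and continuous paths. Its law $\mu$ is the Wiener measure on the closure of $H$ in $C(\X)$. The field $Q_DW$ is independent of $W|_D$. The data determine the affine subspace
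\[
L_D(f)=\{h\in H: h=f\text{ on }D\}.
\]
The Gaussian measure $\mu_L$ attached to $L=L_D(f)$ is the law of $P_Df+Q_DW$; it is the posterior distribution. The Gaussian Radon transform of a functional $\Phi$ is $G\Phi(L)=\int\Phi\,d\mu_L$ \cite{HS}.

The expansion of $W$ in any orthonormal basis of $H$ converges in mean in $C(\X)$ \cite[Section 3.5]{Bo}. Hence, for increasing sets $D_n$,
\begin{equation}\label{E:IN}
Q_{D_n}\to0\text{ strongly on }H\quad\Longrightarrow\quad\E\|Q_{D_n}W\|_\infty\to0 .
\end{equation}

We shall use membership in $\G$ through the following observation.

\begin{lemma}\label{L:bdd}
Let $f\in\G$, and let $p$ be a limit point of a set $\Lambda\subset\X\setminus\{p\}$. There is a finite set $D_0\subset\Lambda$ such that $|Q_Df(p)|\le1$ for all finite $D$ with $D_0\subset D\subset\Lambda$.
\end{lemma}

\begin{proof}
Otherwise we build a sequence in $\Lambda$ by alternating two steps. The first adds a point within $1/n$ of $p$. The second adds finitely many points so that $|Q_Df(p)|>1$. This sequence violates \eqref{E:G}.
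\end{proof}

\subsection{The Gaussian kernel and the Fock space}\label{ss:fock}

The Gaussian kernel is $e^{-|x-y|^2/2s}$. After a dilation we may take $s=1$. Multiplying all functions by $e^{x\cdot x/2}$ replaces the kernel by $e^{x\cdot y}$ and commutes with interpolation. We call this the {\em Fock normalization}. In it, $H$ has the orthonormal basis $z^\beta/\sqrt{\beta!}$ and consists of the entire functions, real on $\R^d$, for which
\begin{equation}\label{E:fock}
\|h\|^2=\pi^{-d}\int_{\C^d}|h(z)|^2e^{-|z|^2}\,dz<\infty .
\end{equation}
They satisfy $|h(z)|\le\|h\|e^{|z|^2/2}$. We identify an entire function with its restriction to a real ball, and we note that $H$ is dense in the continuous functions on that ball.

An entire function $\psi$ has {\em finite order} if, for some $C$ and some $b\geq2$,
\begin{equation}\label{E:order}
|\psi(z)|\le\exp\bigl(C(1+|z|)^b\bigr).
\end{equation}
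This property does not depend on the normalization. The field $W=\sum\gamma_\beta z^\beta/\sqrt{\beta!}$, with independent standard normal $\gamma_\beta$, almost surely has finite order and lies outside $H$.

\subsection{Four results from complex analysis}

\begin{enumerate}
\item[(R)] {\em The Remez inequality} \cite{BG}, combined with Bernstein's growth estimate. Let $A\subset[-1,1]^m$ have measure at least $a>0$. Every polynomial $S$ of degree at most $j$, where $j\geq1$, satisfies $|S|\le C(m,a)^j\sup_A|S|$ on the unit ball of $\C^m$.

\item[(L)] {\em Landau's lemma} \cite[Section 3.9]{Ti}. Let $u$ be holomorphic on $|\zeta-\zeta_*|\le8$, with $u(\zeta_*)\neq0$ and $|u|\le e^A|u(\zeta_*)|$, where $A\geq1$. Then $u$ has $O(A)$ zeros $\zeta_i$ in $|\zeta-\zeta_*|\le4$, and $u'/u=\sum_i(\zeta-\zeta_i)^{-1}+O(A)$ on $|\zeta-\zeta_*|\le2$.

\item[(M)] {\em The Malgrange--Ehrenpreis inequality} \cite[Chapter 8]{Ru}. If $u$ is a polynomial in one variable with leading coefficient $a$, and $v$ is entire, then $|av(0)|$ is at most the mean of $|uv|$ on the unit circle.

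\item[(S)] {\em The cross theorem} \cite{Si,JP}. Suppose that the restriction of $f:\R^d\to\R$ to every line parallel to a coordinate axis extends to an entire function of one variable. Then $f$ extends to an entire function on $\C^d$.
\end{enumerate}

\section{Machine Learning from Selected Data}\label{S:gauss}

In this section $K$ is the Gaussian kernel and $d\geq2$. Suppose that an observer favors a hypothesis $g\in H$ and reports only inputs at which $f=g$. Then $P_Df=P_Dg$. If the reported inputs form a {\em set of uniqueness}, meaning that no nonzero element of $H$ vanishes on them, then the predictions converge to $g$ everywhere. The next theorem, applied to $\psi=f-g$, provides such sets.

\begin{theorem}\label{T:uniq}
Let $\psi\notin H$ be a real entire function of finite order, and let $D_0\subset\R^d$ be finite. There are elements $k\in H$ of arbitrarily small norm, vanishing on $D_0$, with the following property. The set $\{x\in\R^d:\psi(x)=k(x)\}$ is a smooth hypersurface, possibly empty, and each of its nonempty relatively open subsets is a set of uniqueness for $H$.
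\end{theorem}

The proof uses two lemmas, established in Appendices \ref{A:conn} and \ref{A:trans}.

\begin{lemma}\label{L:conn}
Let $d\geq2$, and let $F$ be an entire function satisfying \eqref{E:order}. Suppose that, for some $c>0$,
\begin{equation}\label{E:trans}
|F(z)|+|\nabla F(z)|\geq c(1+|z|)^M\quad\text{on }\C^d,\qquad M=2b+2d+2 .
\end{equation}
Then the complex manifold $\{F=0\}$ is connected.
\end{lemma}

\begin{lemma}\label{L:trans}
Let $D_0\subset\R^d$ be finite and let $b\geq2$. Let $\mathcal P$ be the space of real polynomials of degree at most $m+1$ that vanish on $D_0$, where $m$ is sufficiently large in terms of $d$, $b$ and $|D_0|$. If $\psi$ is entire and satisfies \eqref{E:order}, then $F=\psi-R$ satisfies \eqref{E:trans} for Lebesgue almost every $R\in\mathcal P$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T:uniq}]
We use the Fock normalization. Let $r=|D_0|+d$, and put
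\[
\Pi(z)=\prod_{q\in D_0}(z_1-q_1),\qquad
\Gamma(z)=\sum_\beta\frac{\gamma_\beta}{(1+|\beta|)^r}\frac{z^\beta}{\sqrt{\beta!}} .
\]
Since $\|\Pi z^\beta\|^2\le C(1+|\beta|)^{|D_0|}\beta!$, the product $\Pi\Gamma$ is a centered Gaussian element of $H$. We consider
\[
k=R+\Pi\Gamma,\qquad F=\psi-k,\qquad R\in\mathcal P .
\]

By Jensen's inequality for the Poisson distribution,
\[
\E|\Gamma(z)|^2=\sum_{j\geq0}(1+j)^{-2r}\frac{|z|^{2j}}{j!}\geq e^{|z|^2}(1+|z|^2)^{-2r}.
\]
Either the real or the imaginary part of $\Gamma(z)$ carries at least half of this variance. A real normal variable $N$ of variance $\sigma^2$ satisfies $\E|a-N|^{-1/2}\le C\sigma^{-1/2}$ for all real $a$. Hence, wherever $\Pi(z)\neq0$,
\[
\E|\Pi(z)/F(z)|^{1/2}\le Ce^{-|z|^2/4}(1+|z|)^r .
\]
For each $R$ it follows that, almost surely,
\begin{equation}\label{E:lower}
\int_{\C^d}|\Pi/F|^{1/2}\,e^{|z|^2/4}(1+|z|)^{-r-2d-1}\,dz<\infty .
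\end{equation}
For almost every $\Gamma$, Lemma \ref{L:trans} applies to $\psi-\Pi\Gamma$. By Fubini's theorem, \eqref{E:trans} and \eqref{E:lower} hold together for almost every pair $(R,\Gamma)$. Pairs with $\|k\|<\epsilon$ have positive measure for every $\epsilon>0$. Fix such a pair satisfying both conditions.

By \eqref{E:trans}, the gradient of $F$ is nonzero on $Z=\{z\in\C^d:F(z)=0\}$. So $Z\cap\R^d$ is a smooth hypersurface. Suppose that a nonzero $h\in H$ vanishes on $Z\cap\R^d$ near one of its points. Near that point $Z$ is the graph of a holomorphic function that is real for real arguments. Thus $h$ vanishes on an open part of $Z$. By Lemma \ref{L:conn} it vanishes on all of $Z$. Therefore $u=h/F$ is entire.

From \eqref{E:lower} and the bound $|h(z)|\le\|h\|e^{|z|^2/2}$ we obtain
\[
\int_{\C^d}|\Pi u|^{1/2}(1+|z|)^{-r-2d-1}\,dz<\infty .
\]
The function $|\Pi u|^{1/2}$ is subharmonic, so it has polynomial growth. Hence $\Pi u$ is a polynomial, and so is $u$.

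Choose a unit vector $e$ at which the top homogeneous part of $u$ takes a nonzero value $a$. For every $z\in\C^d$, the polynomial $\zeta\mapsto u(z+\zeta e)$ has leading coefficient $a$. Apply (M) with $v(\zeta)=F(z+\zeta e)\exp(-\zeta\,e\cdot\bar z)$. The result is
\[
|aF(z)|^2\exp(-|z|^2)\le C\int_{|\zeta|=1}|h(z+\zeta e)|^2\exp(-|z+\zeta e|^2)\,|d\zeta| .
\]
Integration over $z$ and \eqref{E:fock} give $F\in H$. Then $\psi=F+k\in H$, contrary to the hypothesis.
\end{proof}

The same proof applies directly to $F=W-g$ for a fixed $g\in H$, with $D_0$ empty and $r=0$. The role of $R$ is played by the terms of $W$ of degree at most $m+1$. Thus, for each hypothesis $g\in H$, almost surely every piece of $\{W=g\}$ is a set of uniqueness.

We now show that any conclusion can be drawn from correct data.

\begin{theorem}\label{T:any}
Let $\X$ be a closed ball, let $f\notin H$ be a real entire function of finite order, and let $D_0\subset\X$ be finite. Let $g\in C(\X)$ agree with $f$ at a point $x_*\in\X$, and let $O$ be a neighborhood of $x_*$ in $\X$.
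\begin{enumerate}
\item[(i)] If $g=f$ on $D_0$, there are finite sets $D_n$ with $D_0\subset D_n\subset D_0\cup O$ such that
\[
\int\|u-g\|_\infty\,d\mu_{L_{D_n}(f)}(u)\to0 .
\]
In particular $P_{D_n}f\to g$ uniformly, and $G\Phi(L_{D_n}(f))\to\Phi(g)$ for every Lipschitz functional $\Phi$ on $C(\X)$, such as the maximum.
\item[(ii)] For every $\lambda>0$, whether or not $g=f$ on $D_0$, there are finite sets $D_n$ with $D_0\subset D_n\subset D_0\cup O$ such that $P^\lambda_{D_n}f\to g$ uniformly.
\end{enumerate}
\end{theorem}

The conditions on $g$ in (i) are necessary, because $P_{D_n}f$ agrees with $f$ on $D_n$. The condition $f\notin H$ is necessary too, since $\|P_Df\|\le\|f\|$ for $f\in H$.

\begin{proof}
(i) Let $\epsilon>0$. Choose an open ball $O'\subset O\setminus D_0$ on which $|f-g|<\epsilon$. Change $g$ inside $O'$ by at most $2\epsilon$, so that $f-g$ takes both signs there. Approximate the result uniformly by an element of $H$, and add a small spline on $D_0$. This gives $g_1\in H$ such that $g_1=f$ on $D_0$, $\|g_1-g\|_\infty<3\epsilon$, and $f-g_1$ takes both signs in $O'$.

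Apply Theorem \ref{T:uniq} to $f-g_1$, with $k$ so small that $g_2=g_1+k$ keeps these three properties. Then $S=O'\cap\{f=g_2\}$ is a nonempty set of uniqueness. It has no isolated points, since $d\geq2$. Take distinct points $p_1,p_2,\ldots$ dense in $S$, and put $D_n=D_0\cup\{p_1,\ldots,p_n\}$. Then $Q_{D_n}\to0$ strongly, and
\[
P_{D_n}f=P_{D_n}g_2\to g_2\quad\text{in }H .
\]
By \eqref{E:IN}, the integral in (i) is less than $4\epsilon$ for large $n$. Since $\epsilon$ is arbitrary, (i) follows.

(ii) Construct $g_2$ and $S$ as above, but without imposing any condition on $D_0$. Define $D_n$ as before, and put
\[
T_n=\sum_{q\in D_n}\la K_q,\cdot\ra K_q,\qquad C_n=\lambda(T_n+\lambda)^{-1}.
\]
The normal equation for ridge regression gives
\[
P^\lambda_{D_n}f=(T_n+\lambda)^{-1}\sum_{q\in D_n}f(q)K_q
=g_2-C_n\Bigl(g_2-\lambda^{-1}\sum_{q\in D_0}(f-g_2)(q)K_q\Bigr).
\]
It is therefore enough to show that $C_n\to0$ strongly. For $h\in H$, the element $h_n=C_nh$ satisfies
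\[
\sum_{q\in D_n}h_n(q)^2+\lambda\|h_n\|^2=\lambda\la h,h_n\ra\le\lambda\|h\|^2 .
\]
Any weak limit point $h_\infty$ of $(h_n)$ has $\sum_ih_\infty(p_i)^2<\infty$. Every point of $S$ is a limit point of the $p_i$, so $h_\infty$ vanishes on $S$ and is zero. Thus $h_n\to0$ weakly, and $\|h_n\|^2\le\la h,h_n\ra\to0$.
\end{proof}

The failure does not require any observation to be withheld permanently.

\begin{corollary}\label{C:order}
Let $f$ and $\X$ be as in Theorem \ref{T:any}. Every countable dense subset $\Lambda$ of $\X$ has an enumeration $p_1,p_2,\ldots$ for which the splines $P_{\{p_1,\ldots,p_n\}}f$ form a dense subset of $L^2(\X)$.
\end{corollary}

\begin{proof}
Suppose that a nonempty finite set $D_0\subset\Lambda$ has been listed. Any element of $L^2(\X)$ can be approximated by a continuous function that agrees with $f$ on $D_0$. By Theorem \ref{T:any}(i), it can then be approximated by $P_Df$ with $D\supset D_0$. The spline depends continuously on the inputs while they remain distinct, so we may take $D\subset\Lambda$. List the new points, and then the first unused point in some fixed enumeration of $\Lambda$. Repeat this along a dense sequence of targets, with errors tending to zero.
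\end{proof}

\section{Realizing $H$ as the space of learnable functions}\label{S:G}

We now remove the assumption that $f$ is entire.

\begin{theorem}\label{T:G}
Let $K$ be the Gaussian kernel on $\R^d$, with $d\geq2$. A function $f:\R^d\to\R$ satisfies \eqref{E:G} for all points and all bounded sequences if and only if $f\in H$. In particular $\G=H$.
\end{theorem}

\begin{proof}
We know that $H\subset\G$. Suppose that $f$ satisfies \eqref{E:G} for bounded sequences.

{\em Step 1: $f$ is entire.} By (S), it is enough to consider the restriction of $f$ to a line. There we may use the kernel $e^{xy}$ on $\R$. Take the inputs $x_i=1/i$, and put $D_n=\{x_1,\ldots,x_n\}$ and $s_n=P_{D_n}f$. The inputs form a set of uniqueness for the one-variable space. Hence $s_n(x)\to f(x)$ for every real $x$. The difference $s_{n+1}-s_n$ is a multiple of $r_n=Q_{D_n}K_{x_{n+1}}$.

The null space of $\mathcal L_n=\prod_{i\le n}(d/dt-x_i)$ is spanned by $K_{x_1},\ldots,K_{x_n}$. So for $u\in C^n[0,1]$ the number $Q_{D_n}u(x_{n+1})$ is a linear functional of $\mathcal L_nu\in C[0,1]$. If this number is zero, then $Q_{D_n}u$ has $n+1$ zeros. Rolle's theorem, applied $n$ times with $u'-au=e^{at}(e^{-at}u)'$, then gives a zero of $\mathcal L_nu$. The functional therefore has constant sign on the convex cone of strictly positive functions. Up to sign, it is integration against a positive measure $\nu_n$.

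Taking $u=K_z$ gives
\[
r_n(z)=\pm\prod_{i\le n}(z-x_i)\int_0^1e^{zt}\,d\nu_n(t)
\]
for real $z$, and hence for complex $z$. Let $\rho>0$ and $T=2\rho+3$. For $|z|\le\rho$ this formula shows that
\[
|s_{n+1}(z)-s_n(z)|\le e^\rho\,2^{-n}\,|s_{n+1}(T)-s_n(T)| .
\]
Thus $s_n$ converges locally uniformly on $\C$, as required.

{\em Step 2: $f$ has finite order.} Fix a point $p$ and an open ball $U$ around it. Lemma \ref{L:bdd}, whose proof uses only sequences in $\Lambda$, gives a finite set $D_0\not\ni p$ such that
\begin{equation}\label{E:one}
|Q_Df(p)|\le1\qquad\text{whenever }D_0\subset D\subset U\setminus\{p\}.
\end{equation}
We shall test this bound on inputs that lie on a slightly bent line.

Choose a line $\ell$ that meets $U$ and avoids $D_0\cup\{p\}$. Choose it so that its unit direction $e$ satisfies $e\cdot p\neq e\cdot q$ for all $q\in D_0$. Put the origin on $\ell$ and use the Fock normalization. The projection $Q_\ell$ onto the functions vanishing on $\ell$ is given by $Q_\ell u(z)=u(z)-u((e\cdot z)e)$. The vectors $Q_\ell K_q=K_q-K_{(e\cdot q)e}$, $q\in D_0$, are linearly independent. For $a\in\R^{D_0}$ put
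\[
\xi_a=K_p-\sum_{q\in D_0}a_qK_q .
\]
Let $h$ be the projection of $K_p$ onto the functions vanishing on $\ell\cup D_0$. Then $h=Q_\ell\xi_a$, where $a$ minimizes $\|Q_\ell\xi_a\|$. Take a unit vector $e'\perp e$ with $e'\cdot p\neq0$. The function
\[
\partial_{e'}h(te)=(e'\cdot p)\exp(t\,e\cdot p)-\sum_qa_q(e'\cdot q)\exp(t\,e\cdot q)
\]
is analytic in $t$ and not identically zero. A change of origin multiplies $h$ by a positive function. After moving the origin along $\ell$, we may therefore assume that
\begin{equation}\label{E:gain}
0\in U\qquad\text{and}\qquad\partial_{e'}h(0)\neq0 .
\end{equation}

For an entire function $u$, let $u_j$ be its homogeneous part of degree $j$. The polynomials $\eta_j=(e\cdot z)^j/\sqrt{j!}$ and $\eta'=e'\cdot z$ are orthonormal. Their pairings
\[
\la u,\eta_j\ra=\sqrt{j!}\,u_j(e),\qquad\la u,\eta'\ra=\partial_{e'}u(0)
\]
make sense for every entire $u$. For $N\geq2$ consider the curve
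\[
\gamma(t)=te+t^Ne'/\sqrt{N!}.
\]
Up to constant factors, the Taylor coefficients of $u\circ\gamma$ of orders $0,\ldots,N$ are the pairings of $u$ with $\eta_0,\ldots,\eta_{N-1}$ and $\eta_N+\eta'$. The projection onto the orthogonal complement of these polynomials is
\[
Q_Nu=u-\sum_{j<N}\la u,\eta_j\ra\eta_j-\tfrac12\la u,\eta_N+\eta'\ra(\eta_N+\eta').
\]
This formula too makes sense for every entire $u$.

In \eqref{E:one}, let $D$ consist of $D_0$ and $N+1$ distinct points of $\gamma$, and let these points tend to $0$. The divided differences of $f\circ\gamma$ converge to its Taylor coefficients. The same is true of the $H$-valued map $t\mapsto K_{\gamma(t)}$. The limiting polynomials and the $K_q$, $q\in D_0$, are linearly independent. We may therefore pass to the limit in the interpolation equations, obtaining
\begin{equation}\label{E:limit}
\Bigl|Q_Nf(p)-\sum_{q\in D_0}a^N_q\,Q_Nf(q)\Bigr|\le1,
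\end{equation}
where $a^N$ minimizes $\|Q_N\xi_a\|^2$.

As $N\to\infty$, these quadratic functions of $a$ converge to
\[
\|Q_\ell\xi_a\|^2-\tfrac12\la\xi_a,\eta'\ra^2 .
\]
The limit is strictly convex, because $\eta'$ is a unit vector in the range of $Q_\ell$. So $a^N$ converges to its minimizer $a^\infty$. We claim that $\la\xi_{a^\infty},\eta'\ra\neq0$. Otherwise $a^\infty$ would be a critical point of $\|Q_\ell\xi_a\|^2$. Then $Q_\ell\xi_{a^\infty}=h$ and $\la h,\eta'\ra=0$, contrary to \eqref{E:gain}.

Since the Taylor series of $f$ converges everywhere, at each fixed point we have
\[
Q_Nf=-\tfrac12\la f,\eta_N\ra\eta'+O(1)\qquad(N\to\infty).
\]
Thus \eqref{E:limit} says that $\la f,\eta_N\ra\la\xi_{a^N},\eta'\ra$ is bounded. By the claim,
\[
\sup_N\sqrt{N!}\,|f_N(e)|<\infty .
\]
The function $h$ depends continuously on the line, so \eqref{E:gain} persists under small rotations of the pair $(e,e')$. The last bound therefore holds for an open set of directions $e$. It then holds with a common constant on a set of directions of positive measure. Applying (R) to the part of the cone over this set that lies in the unit ball, we get $|f_N(z)|\le C^{N+1}|z|^N/\sqrt{N!}$. Hence $f$ satisfies \eqref{E:order} with $b=2$.

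{\em Step 3: $f\in H$.} Suppose not. The proof of Theorem \ref{T:any}(i) gives $g_2\in H$ and a bounded sequence along which $Q_{D_n}\to0$ strongly and $P_{D_n}f\to g_2$ in $H$. Then $\sigma_{D_n}(p)\to0$ at every $p\in\R^d$. By \eqref{E:G} we have $f=g_2\in H$, a contradiction.
\end{proof}

Step 1 and Yarotsky's theorem \cite{Ya} together show that, for $d=1$, the functions satisfying \eqref{E:G} for all bounded sequences are exactly the real entire functions.

\section{Learning in Banach spaces with differentiable kernels}\label{S:diff}

Without analyticity, a hypersurface need not determine the elements of $H$. The predictions can nevertheless be made to diverge.

\begin{theorem}\label{T:diff}
Let $\X\subset\R^d$ be a closed ball, with $d\geq2$. Let $K$ be a strictly positive definite kernel whose Gaussian field $W$ has paths in $C^1(\X)$. Let $D_0\subset\X$ be finite, and let $p\in\X\setminus D_0$.
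\begin{enumerate}
\item[(i)] There is a constant $c_0>0$ such that, for $\mu$-almost every $f$ and all sufficiently large $n$,
\[
[-c_0\sqrt n,\,c_0\sqrt n]\subset\{P_Df(p): D\supset D_0,\ |D|\le n\}.
\]
\item[(ii)] Let $B$ be a Banach space continuously embedded in $C(\X)$, in which $H$ is compactly embedded. Then $\sup_{D\supset D_0}|P_Df(p)|=\infty$ for all $f$ in a dense $G_\delta$ subset of $B$.
\end{enumerate}
Consequently $\G\cap C(\X)$ is $\mu$-null, and $\G\cap B$ is meagre in $B$.
\end{theorem}

This covers the rational quadratic kernels and the Mat\'ern kernels of smoothness $\nu>1$. In the Mat\'ern case, $B$ may be any Sobolev space of order strictly between $d/2$ and $\nu+d/2$. We make no claim about kernels with nondifferentiable paths.

\subsection{A regular zero of the posterior covariance}

By Fernique's theorem, $W$ is continuously differentiable in mean square. So $x\mapsto K_x$ is a $C^1$ map into $H$. For interior points $x\notin D_0\cup\{p\}$ write
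\[
\varphi_x=Q_{D_0\cup\{x\}}K_p=Q_{D_0}\bigl(K_p-a(x)K_x\bigr),
\]
where the scalar $a(x)$ minimizes the norm. The function $x\mapsto\|\varphi_x\|^2$ has gradient $-2a(x)(\nabla\varphi_x)(x)$. It is positive on a connected domain and tends to zero as $x\to p$. Its gradient is therefore nonzero at some $x$.

Put $D_1=D_0\cup\{x\}$ and $\varphi=Q_{D_1}K_p$. Near $x$ the zero set of $\varphi$ is a hypersurface. It contains an interior point $x_*\notin D_1\cup\{p\}$ with $\nabla\varphi(x_*)\neq0$. After a rotation, $\partial_d\varphi(x_*)>0$. Choose a closed box $\mathcal R=\mathcal R'\times\overline J$ centered at $x_*$ and disjoint from $D_1\cup\{p\}$, where $J$ is an open interval. We can choose it so that, for some constants $c,c'>0$,
\[
\partial_d\varphi\geq4c\text{ on }\mathcal R,\qquad
\varphi\le-c'\text{ on the bottom face},\qquad
\varphi\geq c'\text{ on the top face}.
\]

Let $W'=Q_{D_1}W$. Its covariance $K'$ is the reproducing kernel of $Q_{D_1}H$. It is strictly positive definite on $\mathcal R$, and $K'_p=\varphi$. Let $P'_D$ and $Q'_D$ be the corresponding operators. For finite $D\subset\mathcal R$,
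\begin{equation}\label{E:split}
P_{D_1\cup D}W=P_{D_1}W+P'_DW' .
\end{equation}

\subsection{The volume of a set of designs}

Write $|u|_{\mathcal R}=\max_{\mathcal R}|\partial_du|$, and put
\[
\kappa=(\E|W'|_{\mathcal R}^2)^{1/2},\qquad\delta=c/\kappa .
\]
By the Cauchy--Schwarz inequality, $|h|_{\mathcal R}\le\kappa\|h\|$ for $h\in Q_{D_1}H$.

Fix $n\geq4$ distinct points $x_1,\ldots,x_n\in\mathcal R'$, which is possible because $d\geq2$. For $y\in J^n$ let $D(y)=\{(x_i,y_i):i\le n\}$. Let $\rho(y)$ be the density at the origin of the Gaussian vector $W'|_{D(y)}$. The designs on which $\varphi$ is nearly invisible form the open set
\[
A=\{y\in J^n:\|P'_{D(y)}\varphi\|<\delta\}.
\]
We bound its volume by a computation of Kac--Rice type \cite{AW}, carried out for a prior of much smaller variance.

\begin{lemma}\label{L:vol}
We have $\displaystyle\int_A\rho(y)\,dy\le2\Bigl(\frac{\sqrt e}{\kappa\sqrt n}\Bigr)^n$.
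\end{lemma}

\begin{proof}
Let $\tau=\delta/\sqrt n$ and $u=\varphi+\tau W'$. Let $E$ be the event that $\partial_du\geq c$ on $\mathcal R$. On $E$, the set of $y$ with $\max_{D(y)}|u|<\epsilon$ has measure at most $(2\epsilon/c)^n$. Hence
\begin{equation}\label{E:KR}
\int_A(2\epsilon)^{-n}\,\Prob\Bigl(E,\ \max_{D(y)}|u|<\epsilon\Bigr)\,dy\le c^{-n}.
\end{equation}

Fix $y\in A$, put $D=D(y)$, and decompose
\[
u=P'_Du+Q'_D\varphi+\tau Q'_DW'.
\]
For small $\epsilon$, the condition $\max_D|u|<\epsilon$ implies $|P'_Du|_{\mathcal R}\le c$. The second term satisfies $\partial_dQ'_D\varphi\geq4c-\kappa\delta=3c$. The third term is independent of $u|_D$. Jensen's inequality gives $\E|Q'_DW'|_{\mathcal R}\le\kappa$, so
\[
\Prob\bigl(\tau|Q'_DW'|_{\mathcal R}\le c\bigr)\geq1-n^{-1/2}\geq\tfrac12 .
\]
As $\epsilon\to0$, the lower limit of the integrand in \eqref{E:KR} is therefore at least half the density of $u|_D$ at the origin. That density is
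\[
\tau^{-n}\rho(y)\exp\bigl(-\|P'_D\varphi\|^2/2\tau^2\bigr)\geq\tau^{-n}e^{-n/2}\rho(y).
\]
Fatou's lemma gives $\int_A\rho\le2(\sqrt e\,\tau/c)^n$, which is the stated bound.
\end{proof}

We can now prove the theorem.

\begin{proof}[Proof of Theorem \ref{T:diff}]
(i) For $t\neq0$, let $E_t$ be the event that $\max_{\mathcal R}|W'|<c'|t|$ and $|W'|_{\mathcal R}\le c|t|$. On $E_t$, the function $u=t\varphi-W'$ has exactly one zero on each vertical segment of $\mathcal R$. So there is a unique $Y\in J^n$ with $u=0$ on $D(Y)$. Also $|u|_{\mathcal R}\le C_1|t|$, where $C_1=|\varphi|_{\mathcal R}+c$.

Suppose that $E_t$ holds and $Y\in A$. For small $\epsilon$, the set of $y\in A$ with $\max_{D(y)}|u|<\epsilon$ then has measure at least $(2\epsilon)^n(C_1|t|)^{-n}$. The density of $u|_{D(y)}$ is everywhere at most $\rho(y)$. Fatou's lemma and Lemma \ref{L:vol} now give
\[
\Prob(E_t,\ Y\in A)\le(C_1|t|)^n\int_A\rho(y)\,dy\le2\Bigl(\frac{\sqrt e\,C_1|t|}{\kappa\sqrt n}\Bigr)^n .
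\]

Take $t=\pm\theta\sqrt n$, with $\theta=\kappa/(2\sqrt e\,C_1)$. The last bound becomes $2^{1-n}$. By the Borel--Cantelli lemma, almost surely $E_t$ holds and $Y\notin A$ for all large $n$ and both signs. Since $W'=t\varphi$ on $D(Y)$ and $\varphi=K'_p$, formula \eqref{E:split} gives
\[
P_{D_1\cup D(Y)}W(p)=P_{D_1}W(p)+t\,\|P'_{D(Y)}\varphi\|^2 .
\]
The last term has the sign of $t$ and modulus at least $\theta\delta^2\sqrt n$. The prediction is continuous in $y$ on the connected set $J^n$, so it takes all intermediate values. This proves (i) with $c_0=\theta\delta^2/2$.

(ii) Take distinct zeros $z_j\notin D_1$ of $\varphi$ converging to $x_*$. Let $Z_j=D_1\cup\{z_1,\ldots,z_{j-1}\}$, and write $Q_j=Q_{Z_j}$. These projections decrease strongly to a projection $Q$. Since $\varphi$ vanishes on $Z_j$, we have $Q_jK_p=\varphi$. The numbers $a_j=\|Q_jK_{z_j}\|$ are positive. They tend to zero, because $a_j\le\|K_{z_j}-K_{z_{j-1}}\|$. The vectors $h_j=Q_jK_{z_j}/a_j$ are orthonormal, and $Qh_j=0$.

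Let $z_j'$ be the point obtained by adding $a_j$ to the last coordinate of $z_j$. Since $x\mapsto K_x$ is $C^1$,
\[
r_j:=Q_jK_{z'_j}/a_j=h_j+v+o(1)\quad\text{in }H,\qquad v=Q\,\partial_dK_x|_{x=x_*}.
\]
Moreover $r_j(p)=\varphi(z_j')/a_j\to\partial_d\varphi(x_*)$. Therefore
\[
P_{Z_j\cup\{z_j'\}}h_j(p)=\frac{\la h_j,r_j\ra}{\|r_j\|^2}\,r_j(p)\longrightarrow\frac{\partial_d\varphi(x_*)}{1+\|v\|^2}>0 .
\]
But $h_j\to0$ in $B$, by compactness of the embedding. So the functionals $f\mapsto P_{Z_j\cup\{z'_j\}}f(p)$ have unbounded norms on $B$. The Banach--Steinhaus theorem proves (ii).

For the final assertion, fix $p$ and a countable dense set $\Lambda\not\ni p$. If $f\in\G$ is continuous, Lemma \ref{L:bdd} and continuity give a finite $D_0\subset\Lambda$ with $\sup_{D\supset D_0}|P_Df(p)|<\infty$. There are only countably many such $D_0$. Apply (i) and (ii) to each of them.
\end{proof}

\appendix

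\section{A connectedness theorem}\label{A:conn}

We prove Lemma \ref{L:conn}. Let $Z=\{F=0\}$, and let $V$ be a connected component of $Z$. Choose $c_1>0$ so small that the weight $\omega(z)=c_1(1+|z|^2)^{M/2}$ satisfies
\[
|F|+|\nabla F|\geq(2M+1)\omega .
\]
On the tube $T=\{|F|<\omega\}$ we then have $|\nabla F|\geq2M\omega$. We also note that the real gradient of $\log\omega$ has length at most $M$.

{\em The tube retracts onto $Z$.} Consider on $T$ the Newton flow
\[
\dot z=-F\,\overline{\nabla F}/|\nabla F|^2 .
\]
Along it $F$ is multiplied by $e^{-t}$, and the speed is at most $|F|/(2M\omega)$. Off $Z$, the derivative of $\log(|F|/\omega)$ is therefore at most $-1/2$. So the flow stays in $T$, and its speed is at most $e^{-t/2}$. It converges uniformly to a continuous retraction $T\to Z$. Let $T_V$ be the preimage of $V$. It is open and closed in $T$.

Let $\vartheta$ be a smooth function equal to $1$ on $[0,1/3]$ and to $0$ on $[2/3,\infty)$. Put $\chi=\vartheta(|F|/\omega)$ on $T_V$, and $\chi=0$ elsewhere. Then $\chi$ is smooth, and it is locally constant on $\{|F|<\omega/3\}$. It equals $1$ on $V$ and $0$ on $Z\setminus V$. The form
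\[
\alpha=\dbar\chi/F=\sum_j\alpha_j\,d\bar z_j
\]
is smooth and $\dbar$-closed. On its support we have
\[
|F|\geq c_1/3,\qquad|\alpha_j|\le C\bigl(1+|\partial_jF/F|\bigr)/\omega .
\]

{\em The equation $\dbar v=\alpha$ has a solution vanishing at infinity.} Let $\Delta$ be a unit disc with center $a$, in a complex line parallel to the $j$th axis. Let $\zeta$ be the coordinate on the line, and put $\rho=1+|a|$. If $\Delta$ meets the support of $\alpha$, apply (L) at a point of the intersection. On $\Delta$ this gives
\[
\partial_jF/F=\sum_i(\zeta-\zeta_i)^{-1}+O(\rho^b),
\]
with $O(\rho^b)$ zeros $\zeta_i$. By \eqref{E:order} and Cauchy's estimate, points of $\Delta$ in the support of $\alpha$ are at distance at least $\tau=\exp(-C\rho^b)$ from each $\zeta_i$. For every $\zeta_0$,
\[
\int_{\Delta\cap\{|\zeta-\zeta_i|\geq\tau\}}\frac{dA(\zeta)}{|\zeta-\zeta_i|\,|\zeta-\zeta_0|}\le\frac{C\log(2/\tau)}{1+\operatorname{dist}(\zeta_0,\Delta)} .
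\]
Since $2b-M=-2d-2$, we conclude that
\begin{equation}\label{E:disc}
\int_\Delta|\alpha_j|\,dA\le C\rho^{-2d-2},\qquad
\int_\Delta\frac{|\alpha_j|\,dA}{|\zeta-\zeta_0|}\le\frac{C\rho^{-2d-2}}{1+\operatorname{dist}(\zeta_0,\Delta)} .
\end{equation}
In particular $\alpha$ is integrable on $\C^d$. Define
\[
v(z',z_d)=\frac1\pi\int_\C\frac{\alpha_d(z',\zeta)}{z_d-\zeta}\,dA(\zeta).
\]
Cover the line through $z$ by unit discs centered at lattice points $a$. Summing \eqref{E:disc} and using $1+|z|\le(1+|a|)(1+|z-a|)$, we obtain
\[
|v(z)|\le C/(1+|z|).
\]

Because $\alpha$ is integrable, the identities $\dbar_j\alpha_d=\dbar_d\alpha_j$ may be tested against any smooth function that is bounded together with its first derivatives. The Cauchy transform in $z_d$ of a test function is such a function. Testing against it gives $\dbar_jv=\alpha_j$ in the sense of distributions. By elliptic regularity, $v$ agrees almost everywhere with a smooth function. We use that version, which obeys the same bound.

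{\em Conclusion.} The function $v$ is holomorphic on $\Omega=\{|F|<c_1/3\}$. For $|t|<c_1/3$, the level set $\{F=t\}$ is a closed complex submanifold of $\C^d$ of dimension $d-1\geq1$. All its components are unbounded, and $v$ tends to zero at infinity. By the maximum principle, $v=0$ on this level set. Thus $v=0$ on $\Omega$.

The function $\chi-Fv$ is entire, and it equals $\chi$ on $\Omega$. It equals $1$ near $V$, so it is identically $1$. Hence $\chi=1$ on $Z$, which means that $Z=V$. \qed

\section{Proof of Lemma \ref{L:trans}}\label{A:trans}

As in \cite{Yo,Do}, we approximate by polynomials on small balls and estimate the set of bad perturbations. Some care is needed because our perturbations are real, while the points to be controlled are complex.

\begin{lemma}\label{L:tube}
Let $I\subset\R^{d+1}$ be a cube, and let $S\neq0$ be a complex polynomial of degree at most $n$ on $\C^{d+1}$. The points of $I$ within distance $\delta$ of $\{S=0\}$ have measure at most $C(d,I)\,n^2\delta$.
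\end{lemma}

\begin{proof}
Let $x\in I$ with $S(x)\neq0$. Expand $S(x+\xi)/S(x)=1+\sum_{j\geq1}S_j(\xi)$ in homogeneous parts. Call $\theta\in[-1,1]^{d+1}$ {\em bad for $x$} if $t\mapsto S(x+t\theta)$ has a complex zero with $|t|\le r$. If $\theta$ is not bad, factoring this polynomial gives $|S_j(\theta)|\le(n/r)^j$.

Suppose that at most half of the $\theta$ are bad. Then (R) gives $|S_j(\xi)|\le(C_1n|\xi|/r)^j$ for complex $\xi$. With $r=3C_1n\delta$, it follows that $S$ has no zero within $\delta$ of $x$. So for almost every point to be counted, at least half of the $\theta$ are bad.

Now fix $\theta\neq0$. On almost every line parallel to $\theta$, the restriction of $S$ has at most $n$ complex zeros. The points $x\in I$ for which $\theta$ is bad therefore have measure at most $Cnr$. Fubini's theorem completes the proof.
\end{proof}

\begin{lemma}\label{L:local}
Let $0<r\le1$, and let $u$ be holomorphic on the ball $|z-a|<2r$ in $\C^d$, with $|u|\le e^A$ and $A\geq1$. Let $0<\epsilon<1/2$. Consider the real pairs $(x_0,x)$ in a cube $I\subset\R\times\R^d$ for which
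\[
|u(z)-x_0-x\cdot z|+|\nabla u(z)-x|\le\epsilon
\]
at some point with $|z-a|\le r$. They form a set of measure at most
\[
C(d,r,I)\,\bigl(A+\log(1/\epsilon)\bigr)^{2d}(1+|a|)\,\epsilon .
\]
\end{lemma}

\begin{proof}
A Taylor polynomial $T$ of degree $n\le C(A+\log(1/\epsilon))$ approximates $u$ and its gradient to within $\epsilon$ on $|z-a|\le r$. The pairs in question lie within $C(1+|a|)\epsilon$ of the image of
\[
\C^d\to\C^{d+1}:z\mapsto\bigl(T(z)-z\cdot\nabla T(z),\,\nabla T(z)\bigr).
\]
This map has degree at most $n$. We have $\binom{N+d+1}{d+1}>\binom{Nn+d}{d}$ for some $N\le Cn^d$. So a nonzero polynomial of degree at most $N$ vanishes on the image. Now apply Lemma \ref{L:tube}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:trans}]
Let $N=2db+2d+2$ and $m\geq\max(|D_0|,M+N)$. We may restrict $R$ to a bounded subset of $\mathcal P$. Put
\[
E_j(z)=z_j^{m-|D_0|}\prod_{q\in D_0}(z_j-q_j).
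\]
Then $\mathcal P$ contains the products of $E_j$ with all real affine functions. Fix a complement of this subspace, and write accordingly $R=R'+(x_0+x\cdot z)E_j$.

Let $|a|$ be large, and choose $j$ with $|a_j|$ maximal. On $|z-a|<2$, the modulus $|E_j|$ is comparable to $|a|^m$, and $|\nabla E_j|\le C|E_j|$. Apply Lemma \ref{L:local} to $u=(\psi-R')/E_j$, with $r=1$, $A=C|a|^b$ and $\epsilon=|a|^{-N}$. Then integrate over $R'$. Outside a set of $R$ of measure at most $C|a|^{2db+1-N}=C|a|^{-2d-1}$, we obtain
\[
|F|+|\nabla F|\geq c|a|^{m-N}\qquad\text{on }|z-a|\le1 .
\]
Let $a$ run over a lattice in $\C^d$ whose unit balls cover $\C^d$. The exceptional measures are summable. By the Borel--Cantelli lemma, for almost every $R$ the bound \eqref{E:trans} holds outside a compact set.

It remains to show that, for almost every $R$, the function $F$ and its gradient have no common zero. For each $a\in\C^d\setminus D_0$ there is a real polynomial $E$ of degree at most $m$ that vanishes on $D_0$ but not at $a$. Indeed, we may take a product of factors $z_j-q_j$, one for each $q\in D_0$. Apply Lemma \ref{L:local} as above, with $E$ in place of $E_j$, on a small ball around $a$, and let $\epsilon\to0$. For almost every $R$ there is no common zero in that ball. Countably many such balls cover $\C^d\setminus D_0$.

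Finally, for $q\in D_0$ the linear map $R\mapsto\nabla R(q)$ is nonzero on $\mathcal P$. So $\nabla F(q)\neq0$ for almost every $R$.
\end{proof}

\end{document}
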